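# Inference with Very Deep Generative Priors and the Kaplan–Yorke Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-Layer Vector Approximate Message Passing (ML-VAMP) estimates the input of a deep network from measurements of its output. For wide networks with rotationally invariant weights, its error obeys a state evolution. We ask how many noiseless measurements the algorithm needs when the network is very deep. For smooth increasing activations, the answer is governed by the Lyapunov spectrum of the network. In the ordered phase, a constant multiple of the input dimension suffices at every depth. In the chaotic phase, ML-VAMP asymptotically learns nothing about the input from fewer measurements than the Kaplan–Yorke dimension, however small the ratio of input dimension to width. As this ratio tends to zero, the bound is attained to all orders in the distance from the edge of chaos. We also find the crossover between the two phases, and give strongly chaotic networks for which the bound is not attained. The proofs identify the fixed points of the state evolution with orbits of an area-preserving map of the plane.

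## I. Introduction

### A. Inference with Very Deep Generative Priors

Consider a generator with $L$ weight matrices, followed by linear measurements:

$$
\mathbf p_1=\mathbf W_1\mathbf z_0,\qquad \mathbf z_\ell=\phi(\mathbf p_\ell),\qquad \mathbf p_{\ell+1}=\sqrt\chi\,\mathbf W_{\ell+1}\mathbf z_\ell+\mathbf b_{\ell+1},\qquad \mathbf y=\mathbf A\mathbf p_L, \tag{1}
$$

where $\ell=1,\dots,L-1$. The input $\mathbf z_0$ has dimension $K$, all later layers have width $N$, and there are $M$ measurements. The activation $\phi$ acts componentwise and $\chi>0$ is a gain. The network is known, and the task is to recover $\mathbf z_0$ from $\mathbf y$.

Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1] proposed ML-VAMP for this task. They proved that its error follows a deterministic *state evolution* (SE) when $N\to\infty$ with $K/N\to\kappa$ and $M/N\to\delta$. At each depth, the SE defines a threshold $\delta^*(\kappa,L)$ above which the error tends to zero. This threshold is given only implicitly, by $4L-2$ coupled equations involving the activation and the singular values of the weights.

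What determines the threshold at large depth? Counting unknowns suggests $\kappa$, and $K+1$ measurements do determine the input at every depth. We show that in a chaotic network the algorithm must pay for a different dimension, which does not depend on $K$.

### B. Analysis via Dynamics in Depth

Regard the layer index as time. The network then has a decreasing Lyapunov spectrum $\lambda(\alpha)$, $0\le\alpha<1$, whose formula is given in Section II-C. Small volumes of dimension $\alpha N$ grow at the exponential rate $N\Lambda(\alpha)$ per layer, where $\Lambda$ is the integral of $\lambda$. The *Kaplan–Yorke dimension* per neuron is the dimension at which this growth stops:

$$
\Lambda(\alpha)=\int_0^\alpha\lambda(u)\,du,\qquad \delta_{\rm KY}=\sup\{\alpha\in[0,1):\Lambda(\alpha)\ge0\}. \tag{2}
$$

In our normalization $\lambda(0)=\frac12\log\chi$. The network is *ordered* if $\chi<1$ and *chaotic* if $\chi>1$, and $\delta_{\rm KY}>0$ exactly in the chaotic case.

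The quantity $\delta_{\rm KY}$ describes infinitesimal perturbations, whereas ML-VAMP starts with errors of order one. The two scales turn out to be linked by a conservation law of the SE.

### C. Main Contributions

- **Fixed points.** Read layer by layer, a fixed point of the SE is an orbit of an area-preserving planar map. Where the error vanishes, the multipliers of this map are $e^{2\lambda(\alpha)}$ (Theorem 1).

- **A lower bound throughout the chaotic phase.** If $\delta<\delta_{\rm KY}$, then for every $\kappa>0$ the error of ML-VAMP tends to that of the zero estimate as $L\to\infty$. In the ordered phase, by contrast, $\delta^*=O(\kappa)$ uniformly in depth (Theorem 2).

- **A matching upper bound near the edge of chaos.** For every $r$, the infinite-depth threshold is $\delta_{\rm KY}+O((\chi-1)^r)$ once $\kappa$ is small enough. A closed formula describes the crossover between the two phases (Theorem 3).

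- **A gap far from the edge.** For steep $\tanh$ networks, $\delta_{\rm KY}$ tends to zero while the threshold does not (Theorem 4). The agreement in Theorem 3 therefore does not come from a general identity.

Limits are taken first in the width, then in the number of iterations, and then in the depth. The lower bounds concern ML-VAMP. We do not claim them for all efficient algorithms.

### D. Prior Work

Multi-layer message passing for Gaussian weights is due to Manoel et al. [2]. The closest study of its recovery threshold is by Aubin et al. [3]. They evaluate the SE for linear and ReLU priors of small depth, and report that added layers reduce the algorithmic gap in their examples. For Gaussian ReLU priors, [4]–[6] prove recovery by gradient methods from a number of measurements that is polynomial in the depth. Those results are non-asymptotic sufficient conditions. We know of no earlier result that locates a message-passing threshold for a deep chaotic prior.

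The order-to-chaos transition in deep networks was described in [7], [8], and the Jacobian spectrum was computed by free probability in [9]. The formula for $\lambda$ comes from [10], [11]. The dimension (2) was introduced by Kaplan and Yorke [12], and Ledrappier and Young [13] showed that it is the dimension of the sample measures of sufficiently random maps. Lyapunov spectra of recurrent networks are studied in [14], [15].

Several of our tools come from elsewhere. The SE fixed points are stationary points of the potentials in [16], [17]. It is classical that variational problems on a chain generate area-preserving maps, and that flux constrains the orbits of such maps [18]. Approximate invariants of near-identity maps are also classical [19]. Finally, Theorem 3 resembles threshold saturation in spatially coupled systems [20], [21], where discreteness also leaves a very small gap [22]. Here no coupling is designed into the measurements, and depth plays its role.

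## II. ML-VAMP and Its State Evolution

### A. System Model

Throughout, $Z$ and $Z'$ are independent standard Gaussian variables, $\kappa\in(0,1)$ and $\delta\in(0,1)$.

*Activation.* The function $\phi$ is smooth and not affine, $\phi'>0$, and each derivative of order at least one is bounded. We normalize $\mathbb E\phi'(Z)^2=1$. Multiples of $\tanh$, erf and the logistic sigmoid are examples.

*Weights.* The entries of $\mathbf W_1$ are i.i.d. $\mathcal N(0,1/K)$. For $\ell\ge2$, the matrix $\mathbf W_\ell$ has independent Haar left and right singular vectors. Its squared singular values are positive and uniformly bounded. Their empirical law converges to that of a variable $S>0$ with $\mathbb ES=1$, the same for all layers. Gaussian and orthogonal weights are both covered. The matrix $\mathbf A$ is any deterministic matrix of rank $M$.

*Input and biases.* We take $\mathbf z_0\sim\mathcal N(0,\mathbf I)$ and $\mathbf b_\ell\sim\mathcal N(0,(1-\chi\mathbb E\phi(Z)^2)\mathbf I)$, where $0<\chi\le1/\mathbb E\phi(Z)^2$. The input, weights and biases are independent. Every $\mathbf p_\ell$ then has asymptotically standard Gaussian entries.

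If $\mathbb E\phi(Z)=0$, the Gaussian Poincaré inequality gives $\mathbb E\phi(Z)^2<1$. Thus every such network without biases is chaotic.

### B. State Evolution

We call the signals $\mathbf p_1,\mathbf z_1,\dots,\mathbf z_{L-1},\mathbf p_L$ *edges*, and the maps between consecutive signals *stages*. Each edge carries a forward message $\mathbf r^+$ of precision $\gamma^+$ and a backward message $\mathbf r^-$ of precision $\gamma^-$.

We study the MMSE version of [1, Algorithm 1]. A stage computes the posterior mean $\hat{\mathbf x}$ of an adjacent signal from its two incoming messages. It then sends $(\hat{\mathbf x}-a\mathbf r)/(1-a)$, where $\mathbf r$ is the message received on that edge and $a$ is the mean derivative of $\hat{\mathbf x}$ in $\mathbf r$. Forward and backward passes alternate, starting from $\gamma^-=0$. All scalar parameters are set to their SE values.

Let $\mathcal E^-$ and $\mathcal E^+$ be the mean squared errors on the input and output of a stage. They are functions of $(\gamma^+_{\rm in},\gamma^-_{\rm out})$. For an activation stage, put $v=1/\gamma^+_{\rm in}\le1$ and

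$$
P=R+\sqrt v\,Z,\qquad X=\phi(P),\qquad Y=\sqrt{\gamma^-_{\rm out}}\,X+Z', \tag{3}
$$

with an independent $R\sim\mathcal N(0,1-v)$. Then $\mathcal E^-=\mathbb E\operatorname{Var}(P|R,Y)$ and $\mathcal E^+=\mathbb E\operatorname{Var}(X|R,Y)$. For a linear stage,

$$
\mathcal E^-=\mathbb E\frac1{\gamma^+_{\rm in}+\chi S\gamma^-_{\rm out}},\qquad \mathcal E^+=\mathbb E\frac{\chi S}{\gamma^+_{\rm in}+\chi S\gamma^-_{\rm out}}. \tag{4}
$$

The SE updates [1, Theorem 4] are

$$
\gamma^+_{\rm out}=1/\mathcal E^+-\gamma^-_{\rm out},\qquad \gamma^-_{\rm in}=1/\mathcal E^--\gamma^+_{\rm in}. \tag{5}
$$

On each edge we also use the coordinates

$$
v=1/\gamma^+,\qquad \alpha=\gamma^-/(\gamma^++\gamma^-).
$$

At the two ends of the network the updates are

$$
\gamma^+=I(\gamma^-)\ \text{ on }\mathbf p_1,\qquad \gamma^-=\frac{\delta}{1-\delta}\gamma^+\ \text{ on }\mathbf p_L. \tag{6}
$$

Here $I:[0,\infty)\to[1,\infty)$ is the increasing bijection defined by $\alpha=\kappa(1-v)$. The second update says that $\alpha=\delta$.

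**Lemma 1.** *At each fixed iteration, $\|\hat{\mathbf z}_0-\mathbf z_0\|^2/K$ converges almost surely to the SE value of $v$ on the edge $\mathbf p_1$.*

*Proof.* See Appendix A. ∎

Write $\mathrm{MSE}(\kappa,\delta,L)$ for the limit of this value over the iterations. The limit exists by Appendix B. The zero estimate has error $1$.

### C. The Lyapunov Spectrum

For a bounded random variable $X>0$ and $\alpha\in[0,1)$, let $t\ge0$ solve $\mathbb E[tX/(1+tX)]=\alpha$, and set

$$
m_X(\alpha)=\frac{\mathbb E[X/(1+tX)]}{\mathbb E[1/(1+tX)]}.
$$

For $\alpha>0$ this equals $\alpha/((1-\alpha)t)$, the reciprocal of the free S-transform at $-\alpha$. It is the mean of $X$ under a weight that increasingly favors small values. Hence it decreases in $\alpha$, strictly unless $X$ is constant. Define

$$
\lambda(\alpha)=\tfrac12\log\big(\chi\,m_{\phi'(Z)^2}(\alpha)\,m_S(\alpha)\big). \tag{7}
$$

This is the Lyapunov spectrum of a product of free copies of the layer Jacobian [9]–[11]. Our proofs use only the formula (7). The function $\lambda$ is smooth and strictly decreasing, and

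$$
2\lambda(\alpha)=\log\chi-\beta\alpha+O(\alpha^2),\qquad \beta=\operatorname{Var}(\phi'(Z)^2)+\operatorname{Var}(S)>0. \tag{8}
$$

We also need the variance map of one activation. If $c_j$ are the orthonormal Hermite coefficients of $\phi$, it is

$$
D(v)=\mathbb E\operatorname{Var}(X|R)=\sum_{j\ge1}c_j^2\big(1-(1-v)^j\big)=v-c_\phi v^2+O(v^3), \tag{9}
$$

where $c_\phi=\frac12\mathbb E\phi''(Z)^2>0$. On $[0,1]$, $D$ is strictly concave, $D'>0$ and $\chi D\le1$.

## III. Fixed Points of the State Evolution

Let $(v_\ell,\alpha_\ell)$ denote the coordinates on the edge $\mathbf p_\ell$. Although messages travel in both directions, at a fixed point each layer determines the next.

**Theorem 1 (Depth map).** *There is a smooth map $T$ of $[0,1]\times[0,1)$ into itself with the following properties.*

*(a) The finite fixed points of the SE correspond one-to-one to the orbits*

$$
(v_\ell,\alpha_\ell)=T^{\ell-1}\big(v,\kappa(1-v)\big),\qquad 0<v<1, \tag{10}
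$$

*that satisfy $\alpha_L=\delta$. The error $\mathrm{MSE}(\kappa,\delta,L)$ is the largest such $v$, and is zero if there is none.*

*(b) $T$ maps $Q=(0,1)^2$ injectively into itself and preserves the measure $d\mu=dv\,d\alpha/v$.*

*(c) There are smooth functions $g>0$ and $h$, depending only on $\phi$ and $S$, such that*

$$
T(v,\alpha)=\big(\chi v\,g(v,\alpha),\ \alpha+v\alpha\,h(v,\alpha)\big), \tag{11}
$$

$$
\chi g(0,\alpha)=e^{2\lambda(\alpha)},\qquad g(v,\alpha)\le g(v,0)=\frac{D(v)}v,\qquad 1+vh(v,0)=\frac{D(v)}{vD'(v)}. \tag{12}
$$

*Proof.* See Appendix B. ∎

In (10), $\alpha_L$ is continuous in $v$ and vanishes at $v=1$. The error is therefore zero above, and positive below, the threshold

$$
\delta^*(\kappa,L)=\sup_{0<v<1}\alpha_L. \tag{13}
$$

## IV. Analysis in the Large-Depth Limit

### A. The Kaplan–Yorke Bound

**Theorem 2 (Order and chaos).**

*(a) If $\chi<1$, there is $C=C(\phi,S,\chi)$ such that $\kappa\le\delta^*(\kappa,L)\le C\kappa$ for all $\kappa$ and $L$.*

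*(b) If $\chi>1$, then for every $\kappa$ and every $\delta<\delta_{\rm KY}$,*

$$
\lim_{L\to\infty}\mathrm{MSE}(\kappa,\delta,L)=1.
$$

*In particular, $\liminf_{L\to\infty}\delta^*(\kappa,L)\ge\delta_{\rm KY}$.*

*Proof.* See Appendix C. ∎

Part (b) comes from a balance of flux. Near $v=0$, the map $T$ translates $\log v$ by $2\lambda(\alpha)$. Orbits arrive from $v=0$ at the heights $\alpha$ where $\lambda>0$, and can return only at heights where $\lambda<0$. If $\Lambda(\delta)>0$, more area arrives below height $\delta$ than can return there. Some orbit must then rise to height $\delta$, and that orbit blocks the SE iteration.

### B. The Threshold Near the Edge of Chaos

Let $u_j$ be the $j$th iterate of $D$ started at $u_0=v$, and put

$$
\Theta(v)=c_\phi\,v(1-v)\prod_{j\ge0}\frac{D(u_j)^2}{u_j^2D'(u_j)},\qquad \Theta=\max_{0\le v\le1}\Theta(v). \tag{14}
$$

By (9), $u_j=O(1/j)$ and the $j$th factor is $1+O(u_j^2)$. The product thus converges uniformly, and $0<\Theta<\infty$.

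**Theorem 3 (Threshold at infinite depth).** *Fix $\phi$ and $S$, and write $\chi=1+\varepsilon$. If $\kappa$ and $|\varepsilon|$ are small enough, then $\delta^*(\kappa,L)$ is nondecreasing in $L$. Its limit $\delta_\infty$ has the following properties.*

*(a) For every integer $r\ge1$ there is $C_r$ such that, for all sufficiently small $\kappa,\varepsilon>0$,*

$$
0\le\delta_\infty-\delta_{\rm KY}\le C_r\Big(\frac\kappa\varepsilon+\varepsilon^r\Big). \tag{15}
$$

*(b) As $\kappa\to0$ and $\varepsilon\to0$, at any relative rate and with either sign of $\varepsilon$,*

$$
\delta_\infty=(1+o(1))\,\frac{\varepsilon+\sqrt{\varepsilon^2+2\beta\Theta\kappa}}{\beta}. \tag{16}
$$

*Proof.* See Appendix D. ∎

By (15), once $\kappa\to0$, the threshold and $\delta_{\rm KY}$ have the same asymptotic series in $\varepsilon$. Every coefficient of this series depends on the activation only through the law of $\phi'(Z)$, although the SE involves the whole function $\phi$.

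Formula (16) gives $M\approx\Theta K/|\varepsilon|$ on the ordered side and $M\approx2\varepsilon N/\beta$ on the chaotic side. The latter is twice the number of positive Lyapunov exponents. The weights enter (16) only through $\operatorname{Var}(S)$. At a given gain, orthogonal weights therefore need the most measurements to leading order.

### C. Connections to Bayes Optimality

If $\delta>\kappa$, the Bayes-optimal error is zero at every depth. To see this, note that the generator is a smooth injection. The unit directions from $\mathbf p_L$ to the other points of its range form a set of Hausdorff dimension at most $K$. By the rotational invariance of the last layer, we may treat $\ker\mathbf A$ as uniformly random. It comes within $\eta$ of a given direction with probability $O(\eta^M)$, so it almost surely misses the whole set when $M>K$.

Thus, for $\kappa<\delta<\delta_{\rm KY}$, the optimal error is $0$ while the error of ML-VAMP tends to $1$ with depth. On this whole interval the algorithm is as far from Bayes optimality as it can be.

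## V. An Example Far from the Edge of Chaos

**Theorem 4 (Strict gap).** *Fix $S$. Let $\phi(x)$ be proportional to $\tanh(\tau x)$, and let the biases be zero. There is $\delta_0>0$ such that, for all sufficiently large $\tau$ and every $\kappa$,*

$$
\delta_{\rm KY}\le\frac{\log(128\tau^2)}{\tau}\qquad\text{and}\qquad\liminf_{L\to\infty}\delta^*(\kappa,L)\ge\delta_0.
$$

*Proof.* See Appendix E. ∎

In these networks nearly all neurons are saturated, so few directions are expanded. Finding the signs of the saturated neurons still costs ML-VAMP a fixed number of measurements per neuron.

## VI. Conclusion

In a very deep chaotic generator, ML-VAMP needs at least as many measurements as the Kaplan–Yorke dimension. For low-dimensional inputs near the edge of chaos, this number is sufficient up to an error smaller than every power of $\chi-1$. We have not determined whether that error is nonzero or exponentially small. It also remains open whether another efficient algorithm can succeed below $\delta_{\rm KY}$.

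## Appendix A: Proof of Lemma 1

In the singular-vector bases, (1) is a chain of componentwise maps joined by $2L-1$ independent $N\times N$ Haar matrices. The first map uses the singular values of $\mathbf W_1$, padded with zeros. The last reveals $M$ coordinates.

We use [1, Theorem 5] in the following form. Write each message as the true signal plus an error. The outgoing errors of a stage are functions of its true input, its incoming forward error and its incoming backward error. Assume that:

- these functions and their derivatives are Lipschitz;
- the forward function has zero mean derivative in the backward error;
- the backward function has zero mean derivative in each of the other two arguments.

Then at every step the three arguments converge empirically, with second moments, to a centered Gaussian vector independent of the singular values and biases. The backward error is independent of the other two arguments. The second moments are those of the corresponding vectors before rotation. The initial backward errors may be taken to be independent Gaussians, as the theorem requires, because the first pass ignores them.

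For posterior means, the orthogonality principle gives two facts. The outgoing forward error has variance $1/\gamma^+_{\rm out}$ and is orthogonal to the outgoing message. The outgoing backward error has variance $1/\gamma^-_{\rm in}$ and is orthogonal to the true input. By Stein's lemma, the last property gives the zero mean derivative in the true input. The other two mean derivatives vanish by the choice of $a$. This yields (3)–(5).

At the output, $\mathcal E^-=(1-\delta)/\gamma^+$. At the input, the error on $\mathbf z_0$ is

$$
e=\lim K^{-1}\operatorname{tr}(\mathbf I+\gamma^-\mathbf W_1^{\mathsf T}\mathbf W_1)^{-1},
$$

and the error on $\mathbf p_1$ is $\kappa(1-e)/\gamma^-$. The Marchenko–Pastur equation $\kappa(1-e)=\gamma^-e/(1+\gamma^-e)$ gives $\gamma^+=1/e$ and (6).

One point remains: the estimators of an activation stage are smooth but need not be globally Lipschitz. The posterior of $P$ is $\mathcal N(r^+,v)$ reweighted by $e^{-V}$, where $V(p)=\gamma^-(r^--\phi(p))^2/2\ge0$. Its relative entropy from this Gaussian is at most the Gaussian mean of $V$, which is $O(1+|r^+|^2+|r^-|^2)$. Its second moment obeys the same bound, by the Gaussian transport inequality. Hence the estimators grow at most linearly. Their derivatives, which are multiples of posterior covariances, grow at most quadratically.

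Multiply the estimators by a smooth cutoff at radius $B$. In the error functions, subtract the linear terms that restore the three zero-mean conditions. The theorem applies to this auxiliary recursion. By dominated convergence and induction on the steps, its coefficients and covariances converge to those above as $B\to\infty$.

A second induction shows that the mean squared difference between the two recursions tends to zero when $N\to\infty$ and then $B\to\infty$. On a compact set this uses uniform continuity of the estimators. Off that set it uses their linear growth and the uniform integrability of the squared iterates. ∎

## Appendix B: Proof of Theorem 1

### A. Monotonicity

In (3), observing $(R,Y)$ is equivalent to observing $P$ and $X$ in independent Gaussian noise with precisions $\gamma^+_{\rm in}-1$ and $\gamma^-_{\rm out}$. In such a channel, the derivative of the MMSE of coordinate $i$ in precision $j$ is minus the mean square of the posterior covariance of $i$ and $j$ [23]. Thus, with all moments conditional on $(R,Y)$,

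$$
\frac{\partial\mathcal E^-}{\partial\gamma^+_{\rm in}}=-\mathbb E\big[\operatorname{Var}(P)^2\big],\qquad
\frac{\partial\mathcal E^+}{\partial\gamma^-_{\rm out}}=-\mathbb E\big[\operatorname{Var}(X)^2\big], \tag{17}
$$

$$
\frac{\partial\mathcal E^-}{\partial\gamma^-_{\rm out}}=\frac{\partial\mathcal E^+}{\partial\gamma^+_{\rm in}}=-\mathbb E\big[\operatorname{Cov}(P,X)^2\big]<0. \tag{18}
$$

The inequality is strict because $\phi$ is strictly increasing. The same identities follow from (4) for a linear stage, conditionally on $S$.

By Jensen's inequality, each update in (5) is nondecreasing in both arguments. Comparison with $\gamma^-_{\rm out}=0$ shows that $v_{\rm out}\le D(v_{\rm in})$ at an activation and $v_{\rm out}\le\chi v_{\rm in}$ at a linear stage. In particular $v\le1$ on every edge $\mathbf p_\ell$.

Call an assignment of finite precisions to the edges a *supersolution* if each precision is at least the value given by its update in (5) or (6). The SE starts from $\gamma^-=0$. Its precisions therefore increase with the iteration and stay below every supersolution.

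### B. Construction of the Map

Fix $\gamma^+_{\rm in}$. Since $\phi$ is injective and $S>0$, we have $\mathcal E^-\to0$ as $\gamma^-_{\rm out}\to\infty$. By (18), the map $\gamma^-_{\rm out}\mapsto\gamma^-_{\rm in}$ is then an increasing bijection of $[0,\infty)$. So (5) determines the output pair of a stage from its input pair. This correspondence is injective, because $\gamma^+_{\rm out}$ is strictly increasing in $\gamma^+_{\rm in}$ at fixed $\gamma^-_{\rm out}$.

Let $T$ be the composition of the maps for an activation stage and a linear stage. It maps $Q$ into itself, and the correspondence in (a) follows from (6).

Suppose that $\gamma^-$ on the first edge stays bounded during the iteration. Then so does $\gamma^+$ on that edge. Whenever the input pair of a stage stays bounded, so does $\gamma^-_{\rm out}$, by the bijection above, and hence so does $\gamma^+_{\rm out}$. The iteration thus converges to a finite fixed point. It is the least one, since every fixed point is a supersolution. If instead $\gamma^-$ is unbounded on the first edge, the error tends to zero and no finite fixed point exists. This proves (a).

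By (18), the form $\mathcal E^-d\gamma^+_{\rm in}+\mathcal E^+d\gamma^-_{\rm out}$ is closed. Substitute $\mathcal E^-=1/(\gamma^+_{\rm in}+\gamma^-_{\rm in})$ and $\mathcal E^+=1/(\gamma^+_{\rm out}+\gamma^-_{\rm out})$ and take the exterior derivative. This shows that

$$
\frac{d\gamma^+\wedge d\gamma^-}{(\gamma^++\gamma^-)^2}=-\frac{dv}{v}\wedge d\alpha
$$

is the same on both sides of the stage, which proves (b).

### C. Behavior at the Boundary

In (3), write $v=\sin^2\theta$ and $R=R_0\cos\theta$ with $R_0$ standard Gaussian. Put $s=\sigma^2=v\gamma^-_{\rm out}$. Then $X=\phi(R)+\psi(Z)\sin\theta$, where

$$
\psi(z)=z\int_0^1\phi'(R_0\cos\theta+tz\sin\theta)\,dt.
$$

Conditioning on $R_0$ and $\sigma\psi(Z)+Z'$, define

$$
F(v,s)=1-\mathbb E\operatorname{Var}(Z),\qquad G(v,s)=\mathbb E\operatorname{Var}(\psi(Z)).
$$

These definitions make sense for all real $(\theta,\sigma)$.

Both functions are smooth in $(\theta,\sigma)$. Indeed, repeated differentiation at fixed $(R_0,Z,Z')$ produces posterior averages of polynomially bounded functions of $(R_0,Z,Z')$ and finitely many posterior samples. Each posterior sample is unconditionally standard Gaussian. These averages are therefore bounded in every $L^p$, locally uniformly in the parameters, which justifies differentiating under the expectation.

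Both functions are also invariant under $\sigma\mapsto-\sigma$, $\theta\mapsto-\theta$ and $\theta\mapsto\pi-\theta$. A smooth even function is a smooth function of the square of its argument, also in the presence of parameters [24]. Hence $F$ and $G$ are smooth in $(v,s)\in[0,1]\times[0,\infty)$.

As in (18), $\partial_sF=\mathbb E[\operatorname{Cov}(Z,\psi(Z))^2]>0$. Also $F(v,0)=0$ and $F(v,\infty)=1$. So $F(v,s)=\alpha$ defines a smooth function $s(v,\alpha)$.

By (5), the activation stage sends $(v,\alpha)$ to $(vG/(1-sG),\,sG)$. By (4), the linear stage keeps $\alpha$ and multiplies $v$ by $\chi m_S(\alpha)$. Therefore

$$
T(v,\alpha)=\Big(\chi v\,\frac{G\,m_S(sG)}{1-sG},\ sG\Big).
$$

At $v=0$, the function $\psi$ is linear and $F=sG=\mathbb E[s\phi'(Z)^2/(1+s\phi'(Z)^2)]$. At $s=0$ we have $G=D(v)/v$ and $\partial_sF=\mathbb E[(\mathbb E[\phi'(P)|R])^2]=D'(v)$. Thus $sG-\alpha$ vanishes on both axes, which gives (11) and the equalities in (12). The inequality in (12) was shown in part A. ∎

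## Appendix C: Proof of Theorem 2

### A. The Ordered Phase

Letting $v\to0$ in (10) gives $\delta^*\ge\kappa$. By (12), $v_\ell\le\chi^{\ell-1}$. While $\alpha_\ell\le1/2$, (11) gives $\alpha_{\ell+1}\le\alpha_\ell(1+C\chi^{\ell-1})$. Hence $\alpha_\ell\le\kappa e^{C/(1-\chi)}$ for all $\ell$, provided this bound is at most $1/2$. For larger $\kappa$, use $\delta^*\le1$.

### B. The Chaotic Phase

Fix $0<\delta<\delta_{\rm KY}$, so that $\Lambda(\delta)>0$. Write $\lambda_-=\max(-\lambda,0)$. Since $\lambda$ is decreasing, we can choose $\bar\alpha\in(0,\delta)$ with

$$
\lambda(\bar\alpha)>0,\qquad \Lambda(\bar\alpha)>\int_0^\delta\lambda_-(\alpha)\,d\alpha. \tag{19}
$$

*Step 1: Orbits that arrive from $v=0$.* Choose $\alpha'>\bar\alpha$ with $\lambda(\alpha')>0$, and choose $\rho\in(e^{-2\lambda(\alpha')},1)$. By (11), $T$ fixes the segment $\{0\}\times[0,\alpha']$ pointwise and has invertible derivative there. Near the segment its inverse has the form

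$$
T^{-1}(v,\alpha)=\big(ve^{-2\lambda(\alpha)}(1+O(v)),\ \alpha(1+O(v))\big).
$$

For small $\eta_0$, every point $(v,\alpha)$ of $B=(0,\eta_0)\times(0,\bar\alpha)$ therefore has an infinite backward orbit in $Q$, with

$$
v_{-j}\le\rho^jv,\qquad \alpha/2\le\alpha_{-j}\le\alpha'. \tag{20}
$$

This follows by induction, since the total relative change in $\alpha$ is $O(\eta_0)$. Both precisions tend to infinity along such a backward orbit.

*Step 2: One of these orbits reaches height $\delta$.* Let $\Omega=\bigcup_{j\ge0}T^jB$, so that $T\Omega\subset\Omega$. Suppose that $\alpha<\delta$ throughout $\Omega$. Write $v_+$ for the first coordinate of $T(v,\alpha)$. For $\eta<\eta_0$ define

$$
\Omega_\eta=\Omega\cap\{v>\eta\},\qquad \Omega^{\rm in}_\eta=\Omega\cap\{v\le\eta<v_+\},\qquad \Omega^{\rm out}_\eta=\Omega\cap\{v_+\le\eta<v\}.
$$

The map $T$ sends the disjoint union $(\Omega_\eta\setminus\Omega^{\rm out}_\eta)\cup\Omega^{\rm in}_\eta$ into $\Omega_\eta$, and $\mu(\Omega_\eta)\le\log(1/\eta)$ is finite. By Theorem 1(b),

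$$
\mu(\Omega^{\rm in}_\eta)\le\mu(\Omega^{\rm out}_\eta).
$$

The function $g$ is bounded below on $[0,1]\times[0,\delta]$, so $v=O(\eta)$ on $\Omega^{\rm out}_\eta$. Wherever $v=O(\eta)$ and $\alpha\le\delta$, we have $\log v_+=\log v+2\lambda(\alpha)+O(\eta)$. Using $B\subset\Omega$ for the first estimate, we get

$$
\mu(\Omega^{\rm in}_\eta)\ge2\Lambda(\bar\alpha)-O(\eta),\qquad \mu(\Omega^{\rm out}_\eta)\le2\int_0^\delta\lambda_-+O(\eta).
$$

For small $\eta$ this contradicts (19). Hence some point $x^{\rm out}\in\Omega$ has $\alpha\ge\delta$. By Step 1, both precisions tend to infinity along its backward orbit.

*Step 3: An orbit for the input end.* Fix $\zeta>0$ and let $W=(\rho\eta_0,\eta_0)\times(0,\alpha'')$. For small $\alpha''<\bar\alpha$, every point of $W$ satisfies

$$
\gamma^-\le\zeta,\qquad \alpha\le\kappa(1-v). \tag{21}
$$

The second condition is equivalent to $\gamma^+\ge I(\gamma^-)$.

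By (20) and injectivity, the sets $T^jW$ are pairwise disjoint. For every $\eta\in(0,1)$, Theorem 1(b) then gives

$$
\sum_{j\ge0}\mu\big(W\cap T^{-j}\{v>\eta\}\big)=\sum_{j\ge0}\mu\big(T^jW\cap\{v>\eta\}\big)\le\log(1/\eta).
$$

By the Borel–Cantelli lemma, $v\to0$ along the forward orbit of almost every point of $W$. Fix one such point $x^{\rm in}$.

Once this orbit has $v<\rho\eta_0$, it must have $\alpha\ge\bar\alpha$. Otherwise it would lie in $B$, and (20) would force $v<\rho\eta_0$ at $x^{\rm in}$. Hence both precisions tend to infinity along the forward orbit of $x^{\rm in}$.

*Step 4: Gluing.* Consider two assignments of precisions to a network of depth $L$. The first, $\Gamma^{\rm in}$, is the orbit that starts at $x^{\rm in}$ on the edge $\mathbf p_1$. The second, $\Gamma^{\rm out}$, is the orbit that ends at $x^{\rm out}$ on the edge $\mathbf p_L$. Both satisfy (5) at every stage. By monotonicity, their coordinatewise minimum $\Gamma$ satisfies the supersolution inequalities at every stage.

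For all large $L$, Steps 2 and 3 show that $\Gamma=\Gamma^{\rm in}$ on $\mathbf p_1$ and $\Gamma=\Gamma^{\rm out}$ on $\mathbf p_L$. The inequality at the input holds by (21). The inequality at the output holds because $\alpha\ge\delta$ at $x^{\rm out}$. So $\Gamma$ is a supersolution, and

$$
\mathrm{MSE}(\kappa,\delta,L)\ge1/I(\zeta)
$$

for all large $L$. Letting $\zeta\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

### A. An Approximate Invariant

Write $w=(v,\alpha,\varepsilon)$. Formula (11) defines $T$ for all $|\varepsilon|\le1/2$.

**Lemma 2.** *For each $r$ there is a polynomial $q_r(w)$ with $q_r(0)=c_\phi$ such that*

$$
H(w)=-2\Lambda(\alpha)+v\alpha\,q_r(w)
$$

*satisfies $|H\circ T-H|\le C_r\,v\alpha\,|w|^r$ on $[0,1]\times[0,\frac12]\times[-\frac12,\frac12]$.*

*Proof.* Let $T^*$ denote composition with the Taylor series of $T$, acting on formal power series in $w$ and fixing $\varepsilon$. Since $T(v,\alpha)=(v,\alpha)+O(|w|^2)$, the operator $T^*-1$ raises degrees. Hence $\mathcal X=\log T^*$ is a well-defined derivation. By (11), the ideals generated by $v$ and by $v\alpha$ are invariant, and

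$$
\mathcal X=v\,\xi\,\partial_v+v\alpha\,\omega\,\partial_\alpha
$$

for formal series $\xi$ and $\omega$. By (9) and (12), $\omega(0)=h(0,0)=c_\phi$.

The coefficients of $(v_t,\alpha_t)=e^{t\mathcal X}(v,\alpha)$ are polynomials in $t$. For positive integers $t$, Theorem 1 gives

$$
\det\frac{\partial(v_t,\alpha_t)}{\partial(v,\alpha)}=\frac{v_t}{v},\qquad \frac{v_t}{v}\Big|_{v=0}=e^{2t\lambda(\alpha)}.
$$

Coefficient by coefficient these are polynomial identities, so they hold for all $t$. Differentiating at $t=0$ yields

$$
\partial_v\xi+\partial_\alpha(\alpha\omega)=0,\qquad \xi|_{v=0}=2\lambda.
$$

There is therefore a formal series $\hat H$ with $\partial_v\hat H=\alpha\omega$, $\partial_\alpha\hat H=-\xi$ and $\hat H(0,0,\varepsilon)=0$. It has the form $\hat H=-2\Lambda+v\alpha q$ with $q(0)=c_\phi$. Moreover $\mathcal X\hat H=0$, so $T^*\hat H=\hat H$.

Let $q_r$ be the truncation of $q$ at degree $r$. The smooth function $H\circ T-H$ vanishes when $v=0$ or $\alpha=0$, so it is $v\alpha$ times a smooth function. Its Taylor series is $(T^*-1)(H-\hat H)$, which has no terms of degree below $r+2$. Taylor's theorem and compactness give the bound. ∎

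### B. Estimates Along an Orbit

All estimates below are uniform over the orbits (10). Put $\varepsilon_+=\max(\varepsilon,0)$.

By (9) and strict concavity, $D(v)\le v/(1+cv)$ on $[0,1]$ for some $c>0$. Then (12) gives $1/v_{j+1}\ge(1/v_j+c)/(1+\varepsilon_+)$. Iterating,

$$
\frac1{v_{j+1}}\ge c\sum_{i=1}^j(1+\varepsilon_+)^{-i}\ge\frac{cj}{1+j\varepsilon_+},\qquad\text{so}\qquad v_j\le C\Big(\frac1j+\varepsilon_+\Big). \tag{22}
$$

By (12), $h(v,0)>0$ on $[0,1]$. Choose $\alpha_*$ so small that $h$ is bounded between positive constants for $\alpha\le\alpha_*$. Suppose that $\alpha_1,\dots,\alpha_{\ell-1}\le\alpha_*$. Then for $j<\ell$,

$$
c\,v_j\alpha_j\le\alpha_{j+1}-\alpha_j\le C\,v_j\alpha_j. \tag{23}
$$

Together with (22), this gives $\alpha_j\le\kappa j^{C_0}$ for $j\le\ell$ with $j\varepsilon_+\le1$. Here $C_0$ depends only on $\phi$ and $S$.

It suffices to prove the theorem for $r\ge C_0+2$. Fix such an $r$. From now on constants may depend on it. Let $H_j=H(w_j)$, where $w_j=(v_j,\alpha_j,\varepsilon)$. By (22),

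$$
|w_j|^r\le C\big(j^{-r}\mathbf 1\{j\varepsilon_+\le1\}+(\alpha_j+|\varepsilon|)^r\big).
$$

Sum Lemma 2 along the orbit. Use $\alpha_j\le\kappa j^{C_0}$ for the first term, and telescope the second with (23). For $1\le J\le\ell$ we obtain

$$
|H_\ell-H_J|\le C\kappa/J+C\alpha_\ell(\alpha_\ell+|\varepsilon|)^r. \tag{24}
$$

We next show that $\alpha_\ell\le\alpha_*$ as well. By (23), $\alpha_\ell\le C\alpha_*$. After decreasing $\alpha_*$ and $|\varepsilon|$, (22) shows that $q_r(w_\ell)>0$ whenever $\ell$ exceeds a fixed $\ell_0$. For such $\ell$, apply (24) with $J=1$ and $H_1=O(\kappa)$:

$$
-2\Lambda(\alpha_\ell)\le C\kappa+C\alpha_\ell(\alpha_\ell+|\varepsilon|)^r. \tag{25}
$$

By (8), for small $\alpha_*$ and $|\varepsilon|$ this implies $\beta\alpha_\ell^2/4\le3|\varepsilon|\alpha_\ell+C\kappa$. For $\ell\le\ell_0$ we have $\alpha_\ell\le C\kappa$ directly. In both cases

$$
\alpha_\ell\le C(|\varepsilon|+\sqrt\kappa), \tag{26}
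$$

which is below $\alpha_*$ for small $\kappa$ and $|\varepsilon|$. By induction, (23)–(26) hold for all $\ell$.

Each orbit thus has $\alpha_\ell$ increasing to a limit $\alpha_\infty(v)$. By (13), $\delta^*$ is nondecreasing in $L$ and $\delta_\infty=\sup_v\alpha_\infty(v)$.

### C. Proof of Part (a)

The lower bound is Theorem 2(b). If $\kappa>\varepsilon^2$, the upper bound follows from (26), since then $\varepsilon<\sqrt\kappa<\kappa/\varepsilon$.

Let $\kappa\le\varepsilon^2$. By (25) and (26), $-2\Lambda(\delta_\infty)\le C(\kappa+\varepsilon^{r+1})$. By (8), $\delta_{\rm KY}=2\varepsilon/\beta+O(\varepsilon^2)$ and $2\lambda(\delta_{\rm KY})=-\varepsilon+O(\varepsilon^2)$. Concavity of $\Lambda$ then gives

$$
-2\Lambda(\delta_\infty)\ge\frac\varepsilon2(\delta_\infty-\delta_{\rm KY}),
$$

which proves (15).

### D. Proof of Part (b)

Fix $J$ and let $(\kappa,\varepsilon)\to0$. By (11) and (12), uniformly in $v$,

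$$
v_J\to u_{J-1},\qquad \frac{\alpha_J}{\kappa}\to(1-v)\prod_{j=0}^{J-2}\frac{D(u_j)}{u_jD'(u_j)}.
$$

Also $\Lambda(\alpha_J)=o(\kappa)$ by (8). Since $u_{J-1}=v\prod_{j\le J-2}D(u_j)/u_j$, it follows that

$$
\frac{H_J}{\kappa}\to q_r(u_{J-1},0,0)\,v(1-v)\prod_{j=0}^{J-2}\frac{D(u_j)^2}{u_j^2D'(u_j)}.
$$

The right side converges uniformly to $\Theta(v)$ as $J\to\infty$.

By (23), $v_\ell\alpha_\ell\to0$, so $H_\ell\to-2\Lambda(\alpha_\infty)$. In (24), let $\ell\to\infty$, then $(\kappa,\varepsilon)\to0$, and then $J\to\infty$. Using (8) and (26), we get, uniformly in $v$,

$$
(1+o(1))\frac\beta2\alpha_\infty^2-(1+o(1))\,\varepsilon\alpha_\infty=(\Theta(v)+o(1))\kappa.
$$

Every $\alpha_\infty(v)$ is therefore at most the positive root of such a quadratic with $\Theta$ in place of $\Theta(v)$. At a maximizer of (14), it equals such a root.

Finally, the positive root $x$ of $ax^2+bx=c$, with $a,c>0$, satisfies

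$$
x(2ax+b)=ax^2+c\ge\max(ax^2,|b|x,c).
$$

Its logarithmic derivative with respect to each coefficient is thus at most one in absolute value. Relative errors of $o(1)$ in the coefficients change $x$ by a factor $1+o(1)$. This proves (16). ∎

## Appendix E: Proof of Theorem 4

Absorb $\sqrt\chi$ into the activation, which only rescales the edges $\mathbf z_\ell$. The gain is then $1$, and $\phi(x)=\tanh(\tau x)/\sqrt{\mathbb E\tanh^2(\tau Z)}$. For large $\tau$ we have $|\phi|\le2$ and $\phi'(x)^2\le32\tau^2e^{-4\tau|x|}$.

*The dimension.* Split the equation defining $t$ in $m_{\phi'(Z)^2}(\alpha)$ according to whether $|Z|\le\alpha/2$. This gives $\alpha\le\alpha/2+32t\tau^2e^{-2\tau\alpha}$. For $\alpha\le1/2$ it follows that $m_{\phi'(Z)^2}(\alpha)\le128\tau^2e^{-2\tau\alpha}$. Since $m_S\le1$,

$$
2\Lambda(\alpha)\le\alpha\log(128\tau^2)-\tau\alpha^2.
$$

Concavity of $\Lambda$ gives the bound on $\delta_{\rm KY}$.

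*The threshold.* In this normalization $D(1)=1$, so $D(v)\ge v$. The series in (9) gives $D'(v)\le c_1^2+2(1-v)$ for $v\ge1/2$, and $c_1^2\to2/\pi$ as $\tau\to\infty$. For large $\tau$ we thus have $D'\le0.7$ on $[0.98,1]$. At $v=1/1.02$ this gives

$$
1/D(v)\le1+0.7(1-v)/v=1.014.
$$

Take $\gamma^+_{\rm in}=1.02$ at an activation stage, and write $\gamma=\gamma^-_{\rm out}$. The likelihood $\exp(\sqrt\gamma\,YX-\gamma X^2/2)$ lies between $\exp(\pm(2\sqrt\gamma|Y|+2\gamma))$. Hence, as $\gamma\to0$, $\operatorname{Cov}(P,X|R,Y)$ converges in $L^2$ to $\operatorname{Cov}(P,X|R)$, uniformly in $\tau$. The mean square of the limit is $v^2D'(v)$. By (5), (17) and (18), uniformly in large $\tau$,

$$
\gamma^+_{\rm out}\le1.014+O(\gamma),\qquad \gamma^-_{\rm in}\le(0.7+o(1))\gamma.
$$

At a linear stage, (4) gives $\gamma^+_{\rm out}=\gamma^+_{\rm in}+O(\gamma)$, and Jensen's inequality gives $\gamma^-_{\rm in}\le\gamma$.

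Now assign

$$
(\gamma^+,\gamma^-)=\big(1.02,\ \zeta\,0.8^{L-\ell}\big)\ \text{ on }\mathbf p_\ell,\qquad
(\gamma^+,\gamma^-)=\big(1.017,\ \zeta\,0.8^{L-\ell-1}\big)\ \text{ on }\mathbf z_\ell.
$$

For a small $\zeta\in(0,1)$ independent of $\tau$, the supersolution inequalities hold at every stage. They hold at the output if $\delta\le\zeta/3$. They hold at the input for all large $L$, because $I(0)=1$. The error is therefore positive for $\delta\le\delta_0:=\zeta/3$ and all large $L$. ∎
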